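# SMOOTHNESS AND ORDER OF CONVERGENCE OF GAUSS-NEWTON METHODS FOR DEGENERATE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subramanian solved the nonlinear complementarity problem by applying Gauss-Newton methods to Mangasarian's smooth system of equations. Every smooth system of the form $\Psi(x,F(x))=0$ for this problem has a singular Jacobian at a degenerate solution. We determine how fast Newton's method can nevertheless converge when $\Psi$ is chosen as well as possible. We assume that $\Psi$ treats the indices symmetrically, that $\nabla F$ is locally Lipschitzian and that the solution is strongly regular.

If $\Psi$ has locally Lipschitzian derivatives of order $m$, the best R-order that can be guaranteed from all nearby starting points is exactly $1+1/m$. Thus a Lipschitzian Jacobian permits R-order two. Even an infinitely differentiable $\Psi$ permits R-superlinear convergence. The upper bound covers all of Mangasarian's systems of the given smoothness. The systems attaining it couple the equations through two scalars and are not of his form.

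AMS Classification: 90C33, 65H10

Keywords: Gauss-Newton method, complementarity problem, degenerate solution, R-order

## SIGNIFICANCE AND EXPLANATION

Smooth equations for complementarity problems have largely been replaced by nonsmooth ones, because Newton's method is expected to be only linearly convergent on them at degenerate solutions. This paper shows that smoothness does not force linear convergence, and finds the exact loss of speed that it does force at strongly regular solutions.

## 1. Introduction

Let $F:\Re^n\to\Re^n$. The *nonlinear complementarity problem* $NLCP(F)$ asks for a point $z^*$ with

$$z^*\ge0,\qquad F(z^*)\ge0,\qquad z^{*T}F(z^*)=0 .$$

A solution is *degenerate* if $z_i^*=F_i(z^*)=0$ for some $i$.

Mangasarian [1976] rewrote this problem as a square system $G(z)=0$. Subramanian [1985] took a version of this system with a locally Lipschitzian Jacobian and gave two Gauss-Newton algorithms for it. The second uses the Newton direction wherever the Jacobian is invertible. His rates of convergence require a nondegenerate solution, although he reports in his Remarks 5.6 that many degenerate problems were solved as well.

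It was later recognized that every smooth system of this type has a singular Jacobian at a degenerate solution (Kanzow & Kleinmichel [1995]; Facchinei & Pang [2003, Section 9.1]). At the singular roots usually studied, Newton's method converges linearly (Griewank [1985]). This is the customary argument for nonsmooth systems, on which a generalized Newton method converges quadratically to strongly regular solutions (De Luca, Facchinei & Kanzow [1996]).

For smooth systems at degenerate solutions, the closest results are the following.

- Oberlin & Wright [2009] prove linear convergence of Newton's method with ratio $1/2$ from a starlike set of starting points, under a 2-regularity condition. They also accelerate the method to a faster linear rate.
- Fischer, Izmailov & Jelitte [2023] obtain linear convergence for Newton's method and stabilized variants, and study acceptance of the unit step.
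- Izmailov & Solodov [2002] obtain superlinear convergence by passing to a modified equation built from information about the singularity.

We keep the algorithm unchanged and vary the system. Our question is: *among all systems of a given smoothness, how fast can Newton's method be at a degenerate solution?*

We consider systems $\Psi(x,F(x))=0$ in which $\Psi$ is independent of $F$, is symmetric in the indices, and has locally Lipschitzian derivatives of order $m$. We consider strongly regular solutions near which $\nabla F$ is Lipschitzian. Let $\{\varepsilon_k\}$ be a sequence in $(0,1)$ with $\varepsilon_k^2\le\varepsilon_{k+1}\le\varepsilon_k$. We show that some such $\Psi$ guarantees errors $O(\varepsilon_k)$ from all nearby starting points if and only if

$$\sum_k\Big(1+\frac1m\Big)^{-k}\log\frac1{\varepsilon_k}<\infty. \tag{$S_m$}$$

For infinitely differentiable $\Psi$ the condition is $(S_\infty)$, by which we mean that $(S_m)$ holds for every $m$. Necessity is proved in Section 3 and sufficiency in Sections 4 and 5.

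Our construction starts from the smoothing function of Chen & Harker [1993] and Kanzow [1996]. Tying its parameter to the residual is a familiar device in smoothing methods (see Kanzow & Pieper [1999]). The new ingredient is a scalar weight. It vanishes fast enough to make the system smooth, but does most of its decreasing in layers that Newton's method crosses in one step each.

We use the following notation. Norms are Euclidean, $\mathbf 1$ is the vector of ones, and $\min(a,b)$ is taken componentwise. The principal submatrix of $M$ with index set $J$ is $M_{JJ}$, and the empty one has determinant $1$. We write $\nabla$ for gradients and Jacobians with respect to $x$, and $D^j$ for derivatives of order $j$ with respect to $w=(a,b)\in\Re^n\times\Re^n$. A map is of class $C^{m,1}$ if its derivatives of order $m$ exist and are locally Lipschitzian. For $m=\infty$ this means $C^\infty$.

A sequence converging with errors $e_k$ has *R-order* $\liminf(\log 1/e_k)^{1/k}$ (cf. Ortega & Rheinboldt [1970, Chapter 9]). It converges *R-superlinearly* if $e_k^{1/k}\to0$, and *R-quadratically* if $e_k=O(q^{2^k})$ for some $q<1$. An iteration that reaches a solution is regarded as constant from then on. Proofs end with ■.

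## 2. Smooth equations and NLCP(F)

Put

$$\mathcal C=\{(a,b):a\ge0,\ b\ge0,\ a^Tb=0\},\qquad \mathcal D=\{(a,b)\in\mathcal C: a_i=b_i=0\text{ for some }i\}.$$

The model for our systems is the following result of Mangasarian [1976].

**2.1 Theorem.** *If $\theta:\Re\to\Re$ is strictly increasing and $\theta(0)=0$, then $\mathcal C$ is the zero set of the map with components*

$$\Psi_i(a,b)=\theta(|a_i-b_i|)-\theta(a_i)-\theta(b_i).$$

Subramanian calls the resulting $\Psi(x,F(x))$ an *M-function*. The choice $\theta(\zeta)=\zeta|\zeta|^m$ makes $\Psi$ of class $C^{m,1}$, and he uses $m=1$.

**2.2 Definition.** A *complementarity map* is a map $\Psi:\Re^n\times\Re^n\to\Re^n$ with zero set $\mathcal C$ such that $\Psi(Pa,Pb)=P\Psi(a,b)$ for every permutation matrix $P$. Given $\Psi$ and $F$, we put

$$G(x)=\Psi(x,F(x)),\qquad g(x)=\tfrac12\|G(x)\|^2 .$$

**2.3 Definition.** Let $z^*$ solve $NLCP(F)$, and let

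$$I_+=\{i:z_i^*>0\},\qquad I_0=\{i:z^*_i=F_i(z^*)=0\}.$$

We call $z^*$ *regular* if $\nabla F$ exists and is Lipschitzian near $z^*$, and the minors $\det\nabla F(z^*)_{JJ}$ with $I_+\subseteq J\subseteq I_+\cup I_0$ are nonzero and of one sign.

The condition on the minors is the strong regularity of Robinson [1980]. At a nondegenerate solution it involves a single minor. It always holds when $\nabla F(z^*)$ is positive definite.

**2.4 Gauss-Newton Algorithms** (Subramanian [1985, 3.3 and 5.1]). Stop if $\nabla g(x^k)=0$. Otherwise put

$$p^k=\big(\nabla G(x^k)^T\nabla G(x^k)+\lambda_kI\big)^{-1}\nabla g(x^k),\qquad x^{k+1}=x^k-\omega_kp^k,$$

where $\omega_k$ is the first of $1,\frac12,\frac14,\dots$ that strictly reduces $g$.

(1) The *damped* algorithm takes $\lambda_k=g(x^k)$.

(2) The *modified* algorithm takes $\lambda_k=0$ if $\nabla G(x^k)$ is nonsingular, and $\lambda_k=g(x^k)$ otherwise.

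Newton's method is the case $\lambda_k=0$, $\omega_k=1$. We say that it is *defined* from $x^0$ if $\nabla G$ is nonsingular at each iterate that is not a solution.

## 3. A bound on the rate of convergence

In this section $m\ge1$ is finite and $\kappa=1+1/m$. We first treat a multiple root of a scalar equation. The estimate (3.4) below is an interpolation inequality of the classical Landau-Kolmogorov type.

**3.1 Lemma.** *Let $f$ be of class $C^{m,1}$ on $[0,\rho]$, with $f(0)=f'(0)=0$ and $f'>0$ on $(0,\rho]$. Let $T$ be continuous on $(0,\rho]$ and satisfy*

$$t-f(t)/f'(t)\le T(t)<t .$$

*Then there are arbitrarily small $t_0>0$ for which the iterates $t_{k+1}=T(t_k)$ are all positive and*

$$\sum_k\kappa^{-k}\log(1/t_k)<\infty .$$

**Proof**

Put $T_+=\max(T,0)$ and $T_+(0)=0$. This function is continuous on $[0,\rho]$. Take any sufficiently small $u_0>0$, in particular with $u_0\le\min(1,\rho/2)$ and $f(u_0)\le1$. Define

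$$u_{k+1}=\max_{0\le t\le u_k}T_+(t).$$

If $u_k>0$, then $u_{k+1}<u_k$. For $u_{k+1}<t\le u_k$, the inequality $T(t)\le u_{k+1}$ gives $(t-u_{k+1})f'(t)\le f(t)$. Hence

$$\frac{f(t)}{t-u_{k+1}}\ \text{ is nonincreasing on }(u_{k+1},u_k]. \tag{3.2}$$

Since $f(t)/t$ is positive and tends to $0$ with $t$, (3.2) rules out $u_{k+1}=0$. Thus all $u_k$ are positive.

We claim that some orbit satisfies $u_{k+1}\le t_k\le u_k$ for all $k$. By the intermediate value theorem, each point of $(u_{j+2},u_{j+1}]$ has a preimage under $T_+$ in $[0,u_j]$. That preimage exceeds $u_{j+1}$, because $T_+\le u_{j+2}$ on $[0,u_{j+1}]$. Taking successive preimages of $u_k$ shows that

$$\{t\in[u_1,u_0]:\ T_+^{\,j}(t)\in[u_{j+1},u_j]\text{ for }0\le j\le k\}$$

is nonempty. These sets are compact and nested, and a common point $t_0$ proves the claim. It remains to show that $\sum\kappa^{-k}\log(1/u_k)<\infty$.

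Suppose first that $f^{(j)}(0)\ne0$ for some $j\le m$, and take the least such $j$. Then $j\ge2$ and $f(t)/(tf'(t))\to1/j$ as $t\to0$. For small $u_0$ we get $u_{k+1}\ge T(u_k)\ge u_k/3$, and the series converges.

Otherwise $f(t)\le Kt^{m+1}$, where $K$ is a Lipschitz constant of $f^{(m)}$. Let $0<h\le u_{k+1}/m$. Then

$$f(u_{k+1}+h)\ge h\,f(u_k)/u_k. \tag{3.3}$$

This follows from (3.2) if $u_{k+1}+h\le u_k$, and from the monotonicity of $f$ if not.

The difference of order $m+1$ of $f$ at the nodes $u_{k+1}+h,\ u_{k+1},\dots,u_{k+1}-mh$ is at most $Kh^{m+1}$ in absolute value. At every node but the first, $0\le f\le f(u_{k+1})$. Therefore

$$f(u_{k+1}+h)\le2^{m+1}f(u_{k+1})+Kh^{m+1}. \tag{3.4}$$

Choose $h=m^{-1}(f(u_{k+1})/K)^{1/(m+1)}$, which is at most $u_{k+1}/m$. Then (3.3) and (3.4) give

$$f(u_k)/u_k\le C f(u_{k+1})^{1/\kappa}$$

with $C$ independent of $k$. In terms of $v_k=\kappa^{-k}\log(1/f(u_k))\ge0$, this reads

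$$\kappa^{-k}\log(1/u_k)\le\kappa^{-k}\log C+v_k-v_{k+1}.$$

Summing over $k$ completes the proof. ■

We apply the lemma to $F(x)=x$. Its only solution is $z^*=0$, which is regular and degenerate.

**3.5 Theorem.** *Let $\Psi$ be a complementarity map of class $C^{m,1}$ and let $F(x)=x$. Suppose that $\nabla g(t\mathbf 1)\neq0$ for all small $t>0$. Then every neighborhood of $0$ contains a point from which the damped algorithm generates an infinite sequence with*

$$\sum_k\kappa^{-k}\log(1/\|x^k\|)<\infty .$$

*The same conclusion holds for Newton's method and for the modified algorithm if $\nabla G(t\mathbf 1)$ is nonsingular for all small $t>0$.*

**Proof**

By symmetry $G(t\mathbf 1)=f(t)\mathbf 1$ for a scalar function $f$ of class $C^{m,1}$. Since $\Psi(t\mathbf 1,0)=\Psi(0,t\mathbf 1)=0$ for $t\ge0$, we have $f(0)=f'(0)=0$.

The matrix $\nabla G(t\mathbf 1)$ commutes with all permutation matrices, so it is a linear combination of $I$ and $\mathbf 1\mathbf 1^T$. It is therefore symmetric, and it maps $\mathbf 1$ to $f'(t)\mathbf 1$. Hence $\nabla g(t\mathbf 1)=f(t)f'(t)\mathbf 1$. Under either hypothesis $f'(t)\ne0$ for small $t>0$. Replacing $\Psi$ by $-\Psi$ if necessary, we may assume $f'>0$ there.

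A unit step from $t\mathbf 1$ leads to $T(t)\mathbf 1$, where

$$T=t-\frac{ff'}{f'^2+\lambda},\qquad \lambda=\frac n2f^2\ \text{ or }\ \lambda=0 .$$

Lemma 3.1 applies in both cases. Its orbit is positive and decreasing, and $g(t\mathbf 1)=nf(t)^2/2$ increases with $t$. So every unit step along this orbit is accepted. ■

If the first hypothesis fails, both algorithms stop at nonsolutions arbitrarily near $0$. For an M-function the two hypotheses coincide, since then $\nabla G(t\mathbf 1)=f'(t)I$.

## 4. Construction of a complementarity map

For $w=(a,b)$ and $s\ge0$ let

$$\varphi_i(w,s)=\sqrt{(a_i-b_i)^2+s}-a_i-b_i .$$

Then $\varphi(w,0)=-2\min(a,b)$ is the map of Theorem 2.1 with $\theta(\zeta)=\zeta$. The function $\mu\mapsto2\sqrt n\,\mu-\|\varphi(w,\mu^2)\|$ is nonpositive at $0$, and its difference quotients lie in $[\sqrt n,3\sqrt n]$. Hence there is a unique $\mu=\mu(w)\ge0$ with

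$$\|\varphi(w,\mu^2)\|=2\sqrt n\,\mu. \tag{4.1}$$

With this value of $\mu$ define

$$\Phi(w)=\varphi(w,\mu^2),\qquad r_i(w)=\sqrt{(a_i-b_i)^2+\mu^2},\qquad \nu(w)=\Big(\sum_ir_i^{-2}\Big)^{-1/2},$$

where $\nu=0$ if some $r_i=0$.

**4.2 Lemma.** *The maps $\mu,\nu,\Phi$ are Lipschitzian and positively homogeneous of degree one. The zero set of $\mu$ and of $\Phi$ is $\mathcal C$, that of $\nu$ is $\mathcal D$, and*

$$2\|\min(a,b)\|\le3\sqrt n\,\mu,\qquad \mu\le\sqrt n\,\nu. \tag{4.3}$$

*Outside $\mathcal D$ the maps $\Phi$ and $\nu$ are $C^\infty$, and there are constants $C_j$ with*

$$\|D^j\Phi\|+\|D^j\nu\|\le C_j\,\nu^{1-j},\qquad j\ge0. \tag{4.4}$$

*Moreover, outside $\mathcal D$,*

$$D\Phi(w)(\dot a,\dot b)=-2(I-R)^{-1}\big((I-\Lambda)\dot a+\Lambda\dot b\big), \tag{4.5}$$

*where $\|R\|\le\frac12$ and $\Lambda$ is diagonal with entries $\Lambda_i=\frac12\big(1+(a_i-b_i)/r_i\big)\in[0,1]$.*

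**Proof**

Homogeneity follows from the uniqueness of $\mu$. The map $\varphi$ is Lipschitzian in $w$, uniformly in $s$. The bounds on the difference quotients therefore show that $\mu$ is Lipschitzian, and they give the first inequality in (4.3). The second holds because $r_i\ge\mu$.

It follows that $r_i$ and $\Phi$ are Lipschitzian. So is $\nu$, since $\partial\nu/\partial r_i=(\nu/r_i)^3\in[0,1]$. By (4.1), $\mu$ and $\Phi$ vanish exactly when $\min(a,b)=0$. Also $\nu=0$ exactly when $\mu=0$ and $a_i=b_i$ for some $i$.

Let $w\notin\mathcal D$. Then all $r_i$ are positive, so

$$E(w,s)=4ns-\|\varphi(w,s)\|^2$$

is $C^\infty$ near $(w,\mu^2)$, even if $\mu=0$. At that point $E=0$ and

$$\partial E/\partial s=4n-\sum_i\Phi_i/r_i\ \ge\ 4n-\|\Phi\|/\nu\ \ge\ 2n .$$

By the implicit function theorem, the continuous function $s(w)=\mu(w)^2$ is $C^\infty$ outside $\mathcal D$. Hence so are $r_i$, $\Phi$ and $\nu$.

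By homogeneity it suffices to prove (4.4) where $\nu=1$. There $r_i\ge1$ and $\|\Phi\|\le2n$. Every partial derivative of positive order of $\sqrt{(a_i-b_i)^2+s}$ is a linear combination of terms $(a_i-b_i)^pr_i^{-q}$ with $0\le p\le q$, and is therefore bounded. Thus the derivatives of $E$ of each positive order are bounded. Since $\partial E/\partial s\ge2n$, implicit differentiation bounds those of $s(w)$. The bounds for the derivatives of $r_i$, $\Phi$ and $\nu$ follow.

Finally, differentiating $4ns=\|\Phi\|^2$ gives $Ds=\Phi^TD\Phi/(2n)$. Hence $D\Phi=\partial\varphi/\partial w+R\,D\Phi$, where $R_{ij}=\Phi_j/(4nr_i)$. We have $\|R\|=\|\Phi\|/(4n\nu)\le\frac12$, and (4.5) follows. ■

We shall make $\Phi$ smooth across $\mathcal D$ by multiplying it by a function of $\nu$. In the next lemma, (4.7) provides the smoothness, while (4.8) keeps the Newton steps long enough.

**4.6 Lemma.** *Let $1\le m\le\infty$. Let $\{u_k\}$ be positive, with $u_0\le1$ and $u_{k+1}\le u_k/4$, and let it satisfy $(S_m)$. Put $\gamma_k=1-(k+1)^{-2}$. Then there is a nondecreasing $C^\infty$ function $L:(0,\infty)\to(0,\infty)$ such that*

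$$|L^{(i)}(t)|\le Ct^{m-i}\qquad(t>0,\ \ 0\le i\le m+1), \tag{4.7}$$

$$(t-u_k)\,t\,L'(t)\le\gamma_ku_kL(t)\qquad(u_k<t\le u_{k-1},\ \ k\ge1). \tag{4.8}$$

*For $m=\infty$, (4.7) holds for every finite $m$, with $C$ depending on $m$.*

**Proof**

For $k\ge1$ let $\beta_k=\log(1/u_k)\ge1$. For finite $m$ let

$$q_k=(m+1-\gamma_k)/\gamma_k=m+O(k^{-2}).$$

We first find a nondecreasing sequence $\{\ell_k\}$ such that

$$q_k(\ell_{k+1}-\ell_k)+(m+1)\beta_k\le\ell_k\quad\text{for all large }k. \tag{4.9}$$

Suppose $m$ is finite, and put $Q_k=\prod_{1\le j<k}(1+1/q_j)$. The ratio $Q_k/(1+1/m)^k$ has a finite positive limit. By $(S_m)$ we may therefore define

$$\ell_k=Q_k\Big(A+\sum_{j\ge k}\frac{(m+1)\beta_j}{q_jQ_{j+1}}\Big),$$

with $A$ so large that $\ell_k\ge(m+1)\beta_k$ for all $k$. Then (4.9) holds with equality for all $k$, and hence $\ell_{k+1}\ge\ell_k$.

Suppose $m=\infty$. Then $\log\beta_k=o(k)$, so $\sigma_k=\sup_{j\ge k}j^{-1}\log(j\beta_j)$ decreases to $0$. Put $\ell_k=\exp(\sigma_1+\dots+\sigma_k)$. Then $\ell_k\ge k\beta_k$ and $\ell_{k+1}/\ell_k\to1$. This single sequence satisfies (4.9) for every finite $m$.

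In both cases define $c_k$ and $\eta_k$ by

$$c_k=e^{-\ell_k},\qquad \eta_k^{\gamma_k}=e^{-3}c_{k+1}/c_k .$$

Note that $\eta_k\le e^{-3}$. Fix a $C^\infty$ function $\chi$ with $0\le\chi'\le4$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $H_k(\xi)=\chi(\xi/\eta_k)\,\xi^{\gamma_k}$ for $\xi>0$, and $H_k(\xi)=0$ for $\xi\le0$. Put

$$L_k(t)=c_kH_k(1-u_k/t),\qquad L=\sum_{k\ge1}L_k .$$

For $\xi<1$, the derivatives of $H_k$ of orders $0,\dots,m+1$ are bounded by $C\eta_k^{\gamma_k-m-1}$. The term $L_k$ vanishes unless $t\ge u_k$. For such $t$, the derivative of order $j\ge1$ of $1-u_k/t$ is at most $j!\,t^{-j}$ in absolute value. Hence, for $0\le i\le m+1$,

$$t^{i-m}|L_k^{(i)}(t)|\le Cc_ku_k^{-m}\eta_k^{\gamma_k-m-1}=C\exp\big(-\ell_k+m\beta_k+q_k(\ell_{k+1}-\ell_k+3)\big).$$

By (4.9) the right side is $O(u_k)$, which is summable. This proves (4.7), and shows also that $\sum c_k<\infty$.

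On a compact subset of $(0,\infty)$, all but finitely many terms equal $c_k(1-u_k/t)^{\gamma_k}$, and their derivatives of any fixed order are $O(c_k)$. So $L$ is $C^\infty$. It is clearly positive and nondecreasing.

Now let $u_k<t\le u_{k-1}$. The terms with $j<k$ vanish near $t$. With $\xi=1-u_k/t$,

$$(t-u_k)tL_k'=u_kc_k\,\xi H_k'(\xi)\le u_k\big(\gamma_kL_k+4c_k\eta_k^{\gamma_k}\big).$$

For $j>k$ we have $1-u_j/t\ge\frac34$. Thus $L_j=c_j(1-u_j/t)^{\gamma_j}\ge\frac34c_j$, and

$$(t-u_k)tL_j'\le(t-u_j)tL_j'=\gamma_ju_jL_j\le\tfrac14u_kL_j .$$

Also $4c_k\eta_k^{\gamma_k}=4e^{-3}c_{k+1}\le\frac12L_{k+1}$. Adding these estimates and using $\gamma_k\ge\frac34$ gives (4.8). ■

**4.10 Lemma.** *With $L$ as in Lemma 4.6 and $L(0)=0$, the map*

$$\Psi(w)=L(\nu(w))\,\Phi(w)$$

*is a complementarity map of class $C^{m,1}$.*

**Proof**

The zero set is $\mathcal C$, because $\mathcal D\subseteq\mathcal C$. The symmetry is clear from the construction. It suffices to prove smoothness for finite $m$.

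By (4.4), (4.7) and the chain and product rules,

$$\|D^j\Psi\|\le C\nu^{m+1-j}\quad\text{outside }\mathcal D,\qquad 0\le j\le m+1 .$$

Also $\nu(w)=O(\operatorname{dist}(w,\mathcal D))$. By induction on $j\le m$, the derivative $D^j\Psi$ exists everywhere, vanishes on $\mathcal D$ and is continuous.

Consider two points $w,w'$. If the segment joining them misses $\mathcal D$, the bound on $D^{m+1}\Psi$ gives $\|D^m\Psi(w)-D^m\Psi(w')\|\le C\|w-w'\|$. If it meets $\mathcal D$, the same follows from $\|D^m\Psi\|\le C\operatorname{dist}(\cdot,\mathcal D)$. ■

## 5. Local convergence at regular solutions

Given $F$, we write $\Phi(x)$, $\mu(x)$, $\nu(x)$ for the values of these maps at $(x,F(x))$. The next lemma says that near a regular solution the Newton direction for $\Phi$ is almost radial, and that $\Phi$ is almost linear along it. At a degenerate solution the same is true of $\nu$.

**5.1 Lemma.** *Let $z^*$ be a regular solution. For $x\ne z^*$ near $z^*$, put $\delta=\|x-z^*\|$. Then, uniformly for $0\le\tau\le1$:*

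(1) *$\delta=O(\mu(x))$, the matrix $\nabla\Phi(x)$ is nonsingular, and $d:=\nabla\Phi(x)^{-1}\Phi(x)=x-z^*+O(\delta^2)$;*

(2) *$\Phi(x-\tau d)=(1-\tau)\Phi(x)+O(\tau\delta^2)$;*

(3) *if $z^*$ is degenerate, then $\nabla\nu(x)^Td=\nu(x)+O(\delta^2)$ and $\nu(x-\tau d)=(1-\tau)\nu(x)+O(\tau\delta^2)$.*

*If $z^*$ is nondegenerate, $\nabla\Phi(z^*)$ is nonsingular as well.*

**Proof**

For any matrix $M$ and diagonal matrix $\Lambda$, expansion by rows gives

$$\det(I-\Lambda+\Lambda M)=\sum_J\ \prod_{i\in J}\Lambda_i\prod_{i\notin J}(1-\Lambda_i)\ \det M_{JJ}. \tag{5.2}$$

Take $M=\nabla F(z^*)$. Call $\Lambda$ *admissible* if its entries are $1$ on $I_+$, lie in $[0,1]$ on $I_0$, and are $0$ elsewhere. For admissible $\Lambda$, (5.2) is a convex combination of the minors in Definition 2.3. So the matrices $I-\Lambda+\Lambda M$ have uniformly bounded inverses.

For $x$ near $z^*$ there is an admissible $\Lambda$ with entries $0$ and $1$ such that

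$$\min(x,F(x))=(I-\Lambda+\Lambda M)(x-z^*)+O(\delta^2).$$

With (4.3) this gives $\delta=O(\mu)$. In particular $w=(x,F(x))\notin\mathcal C$. Conversely $\mu=O(\delta)$, since $\mu$ is Lipschitzian.

Now let $\Lambda$ be the matrix in (4.5). For $i\notin I_0$ the difference $x_i-F_i(x)$ stays away from zero. Hence $1-\Lambda_i=O(\delta^2)$ when $z_i^*>0$, and $\Lambda_i=O(\delta^2)$ when $F_i(z^*)>0$. Thus $\Lambda$ is within $O(\delta^2)$ of an admissible matrix, and

$$\nabla\Phi(x)=-2(I-R)^{-1}\big(I-\Lambda+\Lambda\nabla F(x)\big)$$

has a uniformly bounded inverse. This argument applies also at $x=z^*$ when $z^*$ is nondegenerate.

Let $w^*=(z^*,F(z^*))$. The same estimates on $\Lambda$, together with (4.5), give $D\Phi(w)w^*=O(\delta^2)$. Since $r_i=\Phi_i+a_i+b_i$, we also have

$$D\nu(w)w^*=\sum_i(\nu/r_i)^3\big(D\Phi_i(w)w^*+z_i^*+F_i(z^*)\big).$$

If $z^*$ is degenerate, then $\nu=O(\delta)$. The terms with $i\in I_0$ are then $O(\delta^2)$ and the others are $O(\delta^3)$, so $D\nu(w)w^*=O(\delta^2)$.

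Let $h$ denote $\Phi$, or also $\nu$ if $z^*$ is degenerate. Then $Dh$ is bounded, and homogeneity gives $Dh(w)w=h(w)$. Consequently the derivative of $h$ at $x$ in the direction $x-z^*$ is

$$Dh(w)(w-w^*)+O(\delta^2)=h(x)+O(\delta^2). \tag{5.3}$$

This proves the formula for $d$, and then the first assertion of (3).

Apply (5.3) at the points $z^*+t(x-z^*)$, $0<t\le1$. It shows that the derivative of $t^{-1}h(z^*+t(x-z^*))$ with respect to $t$ is $O(\delta^2)$. Integrating, and using $h(z^*)=0$ when $\tau=1$, we get

$$h\big(z^*+(1-\tau)(x-z^*)\big)=(1-\tau)h(x)+O(\tau\delta^2).$$

The argument on the left differs from $x-\tau d$ by $O(\tau\delta^2)$, and $h$ is Lipschitzian. This proves (2) and the rest of (3). ■

**5.4 Theorem.** *Let $n\ge1$ and $1\le m\le\infty$. Let $\{\varepsilon_k\}\subset(0,1)$ satisfy $\varepsilon_k^2\le\varepsilon_{k+1}\le\varepsilon_k$ and $(S_m)$. Then there is a complementarity map $\Psi$ of class $C^{m,1}$ with the following property. For every $F$ and every regular solution $z^*$ of $NLCP(F)$ there is a neighborhood $N$ of $z^*$ such that, for all $x^0\in N$:*

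(1) *Newton's method is defined from $x^0$ and coincides with the modified Gauss-Newton algorithm;*

(2) *$\|x^k-z^*\|\le\varepsilon_k$ for all $k$;*

(3) *if $z^*$ is nondegenerate, then $\nabla G(z^*)$ is nonsingular and the convergence is Q-quadratic.*

**Proof**

Put $u_k=4^{-k}\varepsilon_k$. This sequence satisfies the hypotheses of Lemma 4.6, and $u_{k-1}^2/u_k\le4^{2-k}$. Let $\Psi$ be the map of Lemma 4.10.

Suppose first that $z^*$ is nondegenerate. Then $\nabla G(z^*)=L(\nu(z^*))\nabla\Phi(z^*)$ is nonsingular, and $\nabla G$ is Lipschitzian near $z^*$. The classical theorem on Newton's method (Ortega & Rheinboldt [1970, 10.2.2]) gives

$$\|x^{k+1}-z^*\|\le B\|x^k-z^*\|^2$$

near $z^*$, for some $B\ge1$. Since $\|G(x)\|$ is comparable to $\|x-z^*\|$, unit steps reduce $g$ in a small neighborhood. If also $B\|x^0-z^*\|\le\varepsilon_0$, then $\|x^k-z^*\|\le\varepsilon_0^{2^k}\le\varepsilon_k$.

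Suppose now that $z^*$ is degenerate, and let $x\neq z^*$ be near $z^*$. With $L$ and $L'$ evaluated at $\nu=\nu(x)$,

$$\nabla G=L\,\nabla\Phi+L'\,\Phi\,\nabla\nu^T=L\,\nabla\Phi\,\big(I+(L'/L)\,d\,\nabla\nu^T\big). \tag{5.5}$$

By Lemma 5.1 and (4.3), $\delta=O(\nu)$ and $\nabla\nu^Td>0$. Hence $\nabla G$ is nonsingular, and the Newton step leads to

$$x^+=x-\tau d,\qquad \frac1\tau=1+\frac{L'}{L}\nabla\nu^Td\ \ge1 .$$

The quantities $\delta$, $\nu$ and $\|\Phi\|$ are comparable near $z^*$. So Lemma 5.1 provides a constant $B$ such that $\nabla\nu^Td\le\nu(1+B\nu)$ and

$$\max\Big\{\frac{\|x^+-z^*\|}{\|x-z^*\|},\ \frac{\nu(x^+)}{\nu(x)},\ \frac{\|\Phi(x^+)\|}{\|\Phi(x)\|}\Big\}\le1-\tau(1-B\nu). \tag{5.6}$$

Work in a ball about $z^*$ on which these estimates hold and $B\nu\le\frac12$. By (5.6) the iterates remain in the ball, and both $\nu$ and $\|\Phi\|$ decrease strictly. Since $L$ is nondecreasing, $g(x^+)<g(x)$. This proves (1).

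Because $u_{k-1}^2/u_k\le 4^{2-k}$, we can choose $k_0$ so that

$$(1-\gamma_k)u_k\ge2Bu_{k-1}^2\qquad\text{for all }k>k_0 .$$

We claim that, for such $k$,

$$\nu(x)\le u_{k-1}\quad\Longrightarrow\quad\nu(x^+)\le u_k .$$

This is clear if $\nu\le u_k$. If $u_k<\nu\le u_{k-1}$, then (4.8) gives

$$\begin{aligned}\frac{\nu-u_k}{\tau}&\le\nu-u_k+(1+B\nu)\frac{(\nu-u_k)\,\nu L'}{L}\\&\le\nu-u_k+(1+B\nu)\gamma_ku_k\\&\le\nu-(1-\gamma_k)u_k+B\nu^2\\&\le\nu(1-B\nu).\end{aligned}$$

By (5.6), $\nu(x^+)\le\nu-\tau\nu(1-B\nu)\le u_k$, as claimed.

Let $N$ be the part of the ball where $\nu<u_{k_0}$. For $x^0\in N$ the claim gives $\nu(x^k)\le u_{k_0+k}$. Therefore

$$\|x^k-z^*\|\le Cu_{k_0+k}\le C4^{-k_0}\varepsilon_k ,$$

with $C$ independent of $k_0$. Increasing $k_0$ proves (2). ■

Together with Section 3, this answers the question of the introduction.

**5.7 Corollary.** *Let $n\ge1$ and $1\le m\le\infty$, and let $\{\varepsilon_k\}\subset(0,1)$ satisfy $\varepsilon_k^2\le\varepsilon_{k+1}\le\varepsilon_k$. The following are equivalent.*

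(1) *There is a complementarity map of class $C^{m,1}$ such that, for every $F$ and every regular solution $z^*$, Newton's method is defined from all $x^0$ near $z^*$ and $\|x^k-z^*\|=O(\varepsilon_k)$. The constant may depend on $x^0$.*

(2) *The sequence $\{\varepsilon_k\}$ satisfies $(S_m)$.*

**Proof**

Theorem 5.4 shows that (2) implies (1). Assume (1), with $m$ finite, and take $F(x)=x$. Then $\nabla G(t\mathbf 1)$ is nonsingular for small $t>0$. Along the orbit given by Theorem 3.5 we have $\log(1/\varepsilon_k)\le\log(1/\|x^k\|)+O(1)$, which yields $(S_m)$. For $m=\infty$, apply this with each finite $m$. ■

**5.8 Corollary.** *Consider the rates that a single complementarity map can guarantee for Newton's method at all regular solutions, from all nearby starting points.*

(1) *In the class $C^{m,1}$, with $m$ finite, the largest such R-order is $1+1/m$, and it is attained.*

(2) *In the class $C^{1,1}$, R-order two can be guaranteed, but R-quadratic convergence cannot.*

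(3) *In the class $C^\infty$, R-superlinear convergence can be guaranteed, but no R-order greater than one can.*

**Proof**

Let $\kappa=1+1/m$. The sequence

$$\varepsilon_k=\exp\big(-\kappa^k/(k+3m)^2\big)$$

satisfies the hypotheses of Theorem 5.4, since $(1+1/(3m))^2\le\kappa\le2$. It has R-order $\kappa$. For $m=\infty$ use $\varepsilon_k=\exp(-e^{\sqrt{k+1}})$.

The negative statements hold because the orbit of Theorem 3.5 satisfies $\log(1/\|x^k\|)=o(\kappa^k)$. For (3), take $m$ arbitrarily large. ■

The algorithms seek stationary points of $g$, so one would like these to be solutions. This can be arranged at the cost of conclusion (3) of Theorem 5.4.

**5.9 Corollary.** *Under the hypotheses of Theorem 5.4, the map $L(\mu)\Phi$ is also a complementarity map of class $C^{m,1}$ satisfying conclusions (1) and (2). For this map, if $F$ is differentiable and all principal minors of $\nabla F$ are everywhere nonnegative, then every stationary point of $g$ solves $NLCP(F)$.*

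**Proof**

By (4.3), (4.4) and $\mu=\|\Phi\|/(2\sqrt n)$, we have $\|D^j\Phi\|+\|D^j\mu\|=O(\mu^{1-j})$ outside $\mathcal C$. The proof of Lemma 4.10 therefore applies with $\mu,\mathcal C$ in place of $\nu,\mathcal D$.

At a nonsolution where $\nabla\Phi$ is nonsingular, $\nabla\Phi\,d=\Phi$ gives $\nabla\mu^Td=\mu$. With Lemma 5.1(2), this shows that Lemma 5.1(3) holds for $\mu$ at every regular solution. So the argument for the degenerate case of Theorem 5.4 applies to all regular solutions.

Finally, let $x$ be any nonsolution. Then $\mu>0$, so $0<\Lambda_i<1$ for all $i$. With $M=\nabla F(x)$, every term of (5.2) is nonnegative and the term $J=\emptyset$ is positive. Hence $\nabla\Phi(x)$ is nonsingular. By (5.5), with $\mu$ in place of $\nu$, so is $\nabla G(x)$. Thus $\nabla g(x)=\nabla G(x)^TG(x)\ne0$. ■

### 5.10 Remarks

1. The usual objection to smooth systems is correct for uniform one-step estimates. Suppose that, in the setting of Theorem 3.5, each Newton step near $0$ reduced the error by a factor of four. Then $tf'/f\le4/3$, so $f(t)\ge ct^{4/3}$, contrary to $f(t)=O(t^2)$. Slow steps must therefore occur arbitrarily near the solution. Theorem 5.4 shows that they need not prevent a high R-order.

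2. For $F(x)=x$ and $\theta(\zeta)=\zeta|\zeta|^m$, Newton's method on the M-function converges linearly with ratio $m/(m+1)$. The optimal order in the same class of smoothness is the reciprocal of this ratio.

3. For $n\ge2$ the equations must be coupled if the Jacobian is to be nonsingular throughout a punctured neighborhood of the solution. Indeed, for $F(x)=x$ a differentiable M-function has a zero row in its Jacobian wherever some $x_i=0$. We have not determined whether an M-function can reach the optimal order with the help of the fallback step of the modified algorithm. Nor have we determined whether, for $n\ge2$, a map that is not symmetric in the indices can exceed it.

4. At a degenerate regular solution, the Newton step for our system is a shortened Newton step for $\Phi$. We therefore claim no computational advantage over nonsmooth or smoothing methods, and we report no experiments.

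## BIBLIOGRAPHY

1. Chen, B. and Harker, P. T. (1993). A non-interior-point continuation method for linear complementarity problems, *SIAM J. Matrix Anal. Appl.* **14**, pp 1168-1190.
2. De Luca, T., Facchinei, F. and Kanzow, C. (1996). A semismooth equation approach to the solution of nonlinear complementarity problems, *Mathematical Programming* **75**, pp 407-439.
3. Facchinei, F. and Pang, J.-S. (2003). *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York.
4. Fischer, A., Izmailov, A. F. and Jelitte, M. (2023). Behavior of Newton-type methods near critical solutions of nonlinear equations with semismooth derivatives, preprint, Optimization Online.
5. Griewank, A. (1985). On solving nonlinear equations with simple singularities or nearly singular solutions, *SIAM Review* **27**, pp 537-563.
6. Izmailov, A. F. and Solodov, M. V. (2002). Superlinearly convergent algorithms for solving singular equations and smooth reformulations of complementarity problems, *SIAM J. Optimization* **13**, pp 386-405.
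7. Kanzow, C. (1996). Some noninterior continuation methods for linear complementarity problems, *SIAM J. Matrix Anal. Appl.* **17**, pp 851-868.
8. Kanzow, C. and Kleinmichel, H. (1995). A class of Newton-type methods for equality and inequality constrained optimization, *Optimization Methods and Software* **5**, pp 173-198.
9. Kanzow, C. and Pieper, H. (1999). Jacobian smoothing methods for nonlinear complementarity problems, *SIAM J. Optimization* **9**, pp 342-373.
10. Mangasarian, O. L. (1976). Equivalence of the complementarity problem to a system of nonlinear equations, *SIAM J. Applied Math.* **31**, pp 89-92.
11. Oberlin, C. and Wright, S. J. (2009). An accelerated Newton method for equations with semismooth Jacobians and nonlinear complementarity problems, *Mathematical Programming* **117**, pp 355-386.
12. Ortega, J. M. and Rheinboldt, W. C. (1970). *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York.
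13. Robinson, S. M. (1980). Strongly regular generalized equations, *Mathematics of Operations Research* **5**, pp 43-62.
14. Subramanian, P. K. (1985). Gauss-Newton methods for the nonlinear complementarity problem, Technical Summary Report No. 2845, Mathematics Research Center, University of Wisconsin-Madison.
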